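# The Price of a Shrinking Contact Band in Block-Structured Nonconvex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contact solver works to two tolerances: a force residual $\epsilon$, and a band $b$ outside which contact forces must vanish. Interior-Point ADMM (IP-ADMM) drives both to zero at the rate $O(K^{-1/4})$ without a constraint qualification (CQ), with a prefactor polynomial in the problem size. We determine how far bounds of this form can be improved. For programs with a bounded feasible set and blocks of at most $s\ge3$ inputs, and for $\epsilon\le b\le1$, the optimal number of value-and-gradient sweeps is
$$\min\{\epsilon^{-2},\ \epsilon^{-2s/(s+2)}+b^{-s/2}\}.$$
The upper bound has a polynomial prefactor and allows unlimited computation between sweeps. The lower bound holds up to a factor $\epsilon^{\delta}$ for every $\delta>0$, for all randomized methods, on instances of polylogarithmic size. Thus the band can shrink as fast as $K^{-2/s}$ while the force residual decays as $K^{-1/2-1/s}$. Any larger band exponent in this range lowers the best force rate to $K^{-1/2}$. The optimal CQ-free banded Fritz–John exponent is $\max\{1/2,2/s\}$, and Uniform Band-MFCQ raises it to $1/2+1/s$.

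## 1 Introduction

Physical models are assembled from small pieces. A spring reads two nodes, and a collision constraint reads two poses. Refining a model adds pieces without enlarging any of them. Local–global solvers use this structure by evaluating all pieces in one parallel sweep.

Pan [1] gave finite-time guarantees for such a solver with nonconvex inequality constraints. With $N$ objective blocks, $M$ constraint blocks and coupling matrix $A$, IP-ADMM reaches a banded Fritz–John (b-FJ) residual $O(\|A\|_2N\sqrt M\,K^{-1/4})$ after $K$ sweeps. Under Uniform Band-MFCQ, a checkpoint variant reaches KKT points with exponent $1/3$ after a startup phase. That work also distinguishes a fixed contact band, as in Incremental Potential Contact [2], from a band that shrinks with the residual.

We ask which exponents any method can attain with a polynomial prefactor, and what it costs to shrink the band. The classical $\epsilon^{-2}$ lower bound [3] does not answer this, because its dimension is itself a power of $1/\epsilon$. We work with blocks of at most $s\ge3$ inputs and a bounded feasible set, and obtain two results.

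- **The sharp trade-off between force accuracy and band.** Theorem 4.1 gives the sweep complexity, up to an arbitrarily small power, over the whole range from a fixed band to the b-FJ certificate $b=\epsilon$. The main step is a lower bound in which one $s$-variate constraint hides a passage among about $b^{-s/2}$ positions.
- **A constraint qualification changes the Fritz–John exponent.** A CQ is usually invoked to convert Fritz–John points into KKT points. In this class it also makes Fritz–John points polynomially cheaper to find, although their definition needs no CQ (Corollaries 4.2 and 4.3).

## 2 Related Work

**Table 1.** Exponent $\varrho$ in a bound $\mathrm{poly}(\text{size})\,K^{-\varrho}$, for bounded feasible sets and $s\ge3$. The pairwise contact blocks of [1] have $s=6$.

| Certificate | CQ | Proved in [1] | Optimal | $s=6$ |
|---|---|---|---|---|
| b-FJ | none | $1/4$ | $\max\{1/2,2/s\}$ | $1/2$ |
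| Force residual at a fixed band | none | – | $1/2+1/s$ | $2/3$ |
| KKT | Band-MFCQ | $1/3$ | $1/2+1/s$ | $2/3$ |

**Functional constraints.** CQ-free Fritz–John guarantees are known for log-barrier methods [4] and proximal methods [5]. Methods that solve a joint convex subproblem attain order $\epsilon^{-2}$ [6, 7]. Jiang et al. [8] attain this order in arithmetic operations under LICQ, and infer its optimality from the unconstrained case. These bounds do not exploit small blocks.

**Stationary points in low dimension.** The closest lower bounds treat one unknown function on a known domain. They include those of Vavasis [9], Bubeck and Mikulincer [10], and Hollender and Zampetakis [11], and recent results in fixed or logarithmic dimension [12, 13, 14]. No band appears in these problems. Sums of small elements go back to Griewank and Toint [15].

**Borrowed ideas.** Our upper bounds combine Vavasis's grid warm start [9], applied block by block, with the method of centers [16]. The term $\epsilon^{-2s/(s+2)}$ comes from that warm start and already occurs with box constraints. The term $b^{-s/2}$ is the subject of this paper, and we know of no earlier lower bound that depends on the band. Our construction uses a tree in which each secret is computed from the secrets of its children, as in recursive Fourier sampling [17]. Recursive hard instances also appear in [14].

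## 3 Problem Setting and Certificates

We study the program of [1],
$$\min_x\ F(x)=\sum_{i\in\mathcal I_{\rm o}}(h_i+\psi_i)(A_ix)\qquad\text{s.t.}\quad f_i(A_ix)\ge0\ \ (i\in\mathcal I_{\rm c}),\quad Cx=d,$$
where $A$ stacks the $A_i$. One number $P\ge2$ measures the size of an instance.

**Assumption 3.1 (Regularity and size).** The functions $h_i,f_i,\nabla h_i,\nabla f_i,\psi_i$ are $P$-Lipschitz, each $\psi_i$ is convex, and $F\ge0$. A given point $x^1$ satisfies $Cx^1=d$, $F(x^1)\le P$ and $f_i(A_ix^1)\ge1/P$. The numbers $N$, $M$, $\dim x$ and $\|A\|_2$ are at most $P$.

**Assumption 3.2 (Small blocks in a container).** Each $A_i$ has at most $s$ rows, and each feasible $x$ satisfies $\|x-x^1\|_\infty\le P$.

Call this class $\mathcal P_s(P)$. A method knows $A,C,d,x^1,P$ and the $\psi_i$. In one *sweep* it obtains the value and gradient of every $h_i$ and $f_i$, each at a point of its choice. These points need not agree across blocks. Randomization and computation are unrestricted.

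**Definition 3.3 (Force residual and band).** An *$(\epsilon,b)$-FJ point* consists of $x$, block points $y_i$, subgradients $v_i\in\partial(h_i+\psi_i)(y_i)$, and multipliers $\alpha>0$, $\lambda_i\ge0$, $\zeta$. They satisfy $Cx=d$, $f_i(y_i)\ge0$, $\alpha+\sum_i\lambda_i=1$, and
$$\|Ax-y\|\le\epsilon,\qquad\Big\|\alpha\sum_{\mathcal I_{\rm o}}A_i^Tv_i-\sum_{\mathcal I_{\rm c}}\lambda_iA_i^T\nabla f_i(y_i)+C^T\zeta\Big\|\le\epsilon,\qquad\lambda_i=0\ \text{ if }f_i(y_i)>b.$$

The case $b=\epsilon$ is the $\epsilon$-b-FJ certificate of [1]. Its $\epsilon$-KKT certificate sets $\alpha=1$, drops the normalization, and replaces the last condition by $\lambda_if_i(y_i)\le\epsilon$.

## 4 Optimal Sweep Complexity

Put $\mathcal T_s(\epsilon,b)=\min\{\epsilon^{-2},\ \epsilon^{-2s/(s+2)}+b^{-s/2}\}$.

**Theorem 4.1 (Price of the band).** Fix $s\ge3$, and let $0<\epsilon\le b\le1$.

(a) A deterministic method finds an $(\epsilon,b)$-FJ point of every instance in $\mathcal P_s(P)$ within $P^{c}\,\mathcal T_s(\epsilon,b)$ sweeps, where $c$ depends only on $s$.

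(b) For every $\delta>0$ there are $c',\epsilon_0>0$, depending only on $s$ and $\delta$, with the following property. If $\epsilon\le\epsilon_0$ and $P=\log^{c'}(1/\epsilon)$, then a method that finds such a point with probability at least $1/2$ on every instance in $\mathcal P_s(P)$ needs at least $\epsilon^{\delta}\,\mathcal T_s(\epsilon,b)$ sweeps.

Call $(\varrho,\beta)$ *attainable* if, for some $c$ and all $P$ and $K$, some method finds a $(P^cK^{-\varrho},P^cK^{-\beta})$-FJ point on $\mathcal P_s(P)$ in $O(K)$ sweeps with probability at least $1/2$.

**Corollary 4.2 (Attainable exponents).** Let $s\ge3$ and $0<\beta\le\varrho$. The pair $(\varrho,\beta)$ is attainable if and only if
$$\varrho\le\tfrac12,\qquad\text{or}\qquad\varrho\le\tfrac12+\tfrac1s\ \text{ and }\ \beta\le\tfrac2s.$$
In particular, the optimal CQ-free b-FJ exponent is $\max\{1/2,2/s\}$.

Uniform Band-MFCQ [1] is the following condition. Whenever $Cx=d$, $f_i(y_i)\ge0$ and $\|A_ix-y_i\|\le\delta_{\rm cq}$ for all $i\in\mathcal I_{\rm c}$, some unit vector $u\in\ker C$ has $\nabla f_i(y_i)^TA_iu\ge\gamma_{\rm cq}$ for every $i$ with $f_i(y_i)\le\delta_{\rm cq}$.

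**Corollary 4.3 (Rates under Uniform Band-MFCQ).** Restrict $\mathcal P_s(P)$ to instances with $\gamma_{\rm cq},\delta_{\rm cq}\ge1/P$. Then both parts of Theorem 4.1 hold for $\epsilon$-b-FJ points and for $\epsilon$-KKT points, with $\mathcal T_s$ replaced by $\epsilon^{-2s/(s+2)}$.

**Proof sketch.** In $K$ sweeps every block can be learned to accuracy about $K^{-2/s}$. Solving a tightened surrogate problem leaves little room to improve the objective and all constraints together, which gives the fast force rate with band $K^{-2/s}$. The plain method of centers gives $\epsilon^{-2}$ (Appendix A).

For the lower bound we hide a point of $\mathbb R^s$, called a password, at each node of a tree (Appendix B). Each level of the tree has a constant number of variables, reused for all its nodes. Finding a password releases enough energy to reset the lower levels. At low levels a password is a small well in the objective. At high levels a smooth well of the required depth would be too wide to hide. There the password is a dent of width about $\sqrt b$ in the wall of a comb-shaped feasible region, and a second constraint releases the energy only inside a dent.

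Appendix C shows that every certificate contains the top passwords. The main work is to exclude false equilibria against the comb, including degenerate Fritz–John points. Appendix D shows that finding the top passwords costs nearly as many queries as the tree has leaves.

**Interpretation.** For $s=6$, a force rate of $K^{-2/3}$ is compatible with a band of $K^{-1/3}$. If the band must shrink as $K^{-0.34}$, the best force rate is $K^{-1/2}$. For every $s\ge4$, the b-FJ exponent $1/4$ of [1] can be doubled, and no method can do better. The hard instances can be normalized to satisfy the family-level scaling convention of [1] (Remark B.3).

## 5 Limitations and Conclusion

We have determined the optimal exponents for force accuracy and contact band on programs with small blocks in a container. The results count evaluations only. The upper bounds solve global subproblems, and the warm start may take exponential time, so they are not practical local–global solvers. The hard instances are synthetic and use univariate piecewise-linear terms $\psi_i$. They say nothing about the difficulty of particular capsule or cloth models. We do not treat $s\le2$ or $b<\epsilon$, and we do not remove the factor $\epsilon^\delta$.

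## Appendix A. Upper Bounds

The gradients of $\sum_ih_i(A_i\cdot)$ and of each $f_i(A_i\cdot)$ are $L$-Lipschitz with $L=P^3$. Define
$$\mathcal E_t(x)=\max\{F(x)-t,\ \max_i-f_i(A_ix)\}.$$
Let $\widehat{\mathcal E}_t(\cdot\,;x)$ be the convex function obtained by linearizing all $h_i$ and $f_i$ at $x$. A *step* costs one sweep. It computes the minimizer $x^+$ and minimum value $V$ of $\widehat{\mathcal E}_t(u;x)+\frac L2\|u-x\|^2$ subject to $Cu=d$.

**Lemma A.1 (One step).** Let $Cx=d$, $\mathcal E_t(x)\le0$ and $D=\mathcal E_t(x)-V$. Then $D\ge0$ and $\mathcal E_t(x^+)\le V$. Moreover, $x^+$ gives an $(\epsilon,3|V|)$-FJ point for every $\epsilon>\sqrt{8LD}$.

*Proof.* Put $\Delta=\|x^+-x\|$. Strong convexity gives $\frac L2\Delta^2\le D$. Smoothness gives $\mathcal E_t(x^+)\le V\le-D$, so $x^+$ is feasible.

Optimality supplies convex weights $(\alpha,\lambda_i)$ on the active pieces, with stationarity residual $L\Delta$. Moving the gradients to $y=Ax^+$ raises it to at most $2L\Delta\le\sqrt{8LD}$. If $\lambda_i>0$, the linearization of $f_i$ at $x^+$ equals $-V+\frac L2\Delta^2$. Hence $f_i(y_i)\le|V|+L\Delta^2\le3|V|$. If $\alpha=0$, transfer a sufficiently small weight to the objective. ∎

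**Lemma A.2 (Warm start).** Let $\omega=4sP^8K^{-2/s}$. In $K$ sweeps one finds a feasible $x_0$ such that $F(x_0)\le F(x)+3\omega$ whenever $Cx=d$ and $\min_if_i(A_ix)\ge2\omega$.

*Proof.* Each $A_i$ maps the box $\|x-x^1\|_\infty\le P$ into a cube of side $2P^3$. Divide this cube into $\lfloor K^{1/s}\rfloor$ parts per axis and query the centers. First-order expansion at the nearest center gives surrogates of $F$ and of every constraint, with error at most $\omega$ on the box.

Take an $\omega$-minimizer of the surrogate objective among points of the box with $Cx=d$ and all surrogate constraints at least $\omega$. It is feasible, and every $x$ in the statement is a competitor. If there is no such point, take $x_0=x^1$. ∎

**Proposition A.3 (Three rates).** In $O(K)$ sweeps one obtains the following force residuals and bands, up to factors $P^{O(1)}$:

1. $K^{-1/2}$ and $K^{-1}$;
2. $K^{-1/2-1/s}$ and $K^{-2/s}$;
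3. $K^{-1/2-1/s}$ and $K^{-1-2/s}$, if $\gamma_{\rm cq},\delta_{\rm cq}\ge1/P$ and $K$ exceeds a fixed power of $P$.

*Proof.* (1) Start at $x^1$ and reset $t=F(x)$ before each step. Then $V=-D$, and $F$ falls by at least $D$. One of $K$ steps has $D\le P/K$, and Lemma A.1 applies.

(2) Start at $x_0$ and keep $t=F(x_0)$. Lemma A.2 gives $\mathcal E_t\ge-3\omega$ on $\{Cx=d\}$. Thus every step has $|V|\le3\omega$, and one has $D\le3\omega/K$.

(3) Move from a global minimizer a distance $4\omega/\gamma_{\rm cq}$ along its CQ direction. For $K$ as stated, every constraint in the band rises to at least $2\omega$, and the others stay above $\delta_{\rm cq}/2\ge2\omega$. So $F(x_0)$ is within $P^{O(1)}\omega$ of the optimum. Run (1) from $x_0$. ∎

## Appendix B. Explicit Construction

We describe the instance in magnified variables $X=Rx$. The actual blocks are obtained by substituting $X=Rx$ and dividing by $R^2$. The tolerances $(\epsilon,b)$ then correspond to $(\epsilon R,bR^2)$, and multipliers are unchanged. There are no equality constraints.

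### B.1 Scales and Passwords

Fix a power of two $H\ge400\sqrt s$ and put $B=H^2/2^{14}$. Take integers $n,J\ge1$ and powers of two $R,r,h_0$. With $h_j=h_0H^j$ and $Q=R/r$, require
$$n^6\le h_0<2n^6,\qquad R\le2^n,\qquad r^2\ge n^8R,\qquad Q\ge16,\qquad h_J\le\min\{R,Q^{s/2}\}.\tag{1}$$
From here on, $h_j$ denotes these scales. Thus $J\le n$ and $r\ge n^8$. Throughout, $n$ is sufficiently large, $o(1)$ refers to $n\to\infty$, and implied constants depend only on $s$ and $H$.

Level $j\in\{0,\dots,J\}$ is *soft* if $h_j<8r$, and *locked* otherwise. Level $0$ is soft. Put $r_j=h_j$ on soft levels and $r_j=r$ on locked levels. Define
$$\ell_{j,k}=\min\{h_0H^{2j-1},R\}\quad(k\le s-2),\qquad \ell_{j,s-1}=\ell_{j,s}=\ell_j=\min\{h_0H^{2j-1},RH^{j-J}\}.$$
These are powers of two, and $\ell_{0,k}=h_0/H$. For $j\ge1$,
$$h_j\le\ell_{j,k}\le h_j^2/h_0,\qquad \ell_{j,k}\le H^2\ell_{j-1,k},\qquad\ell_j\ge H\ell_{j-1}.\tag{2}$$
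By (1), $\ell_{j,1}=R$ on locked levels.

A *node* of level $j$ is a word $w=(w_J,\dots,w_j)$ with letters in $\{1,\dots,B\}$. It belongs to the *cell* $(j,w_j)$, and its children are the words $wi$. The leaves have level $0$.

Each leaf receives a vector $\xi_w\in[0,1]^s$. Its first coordinate is uniform on $\{0,1/Q,\dots,1\}$, its other coordinates are uniform on $[0,1]$, and all choices are independent. With $\operatorname{fold}(u)=\operatorname{dist}(u,2\mathbb Z)$, define recursively
$$\xi_{w,k}=\operatorname{fold}\Big(\sum_{i=1}^B\xi_{wi,k}\Big).$$
Let $k(l)$ be $s-1$ for odd $l$ and $s$ for even $l$. The *origin* and *password* of a level-$j$ node are
$$o(w)=\sum_{l>j}w_l\ell_le_{k(l)},\qquad p_w=o(w)+(\ell_{j,k}\xi_{w,k})_{k\le s}.$$
All passwords lie in $[0,3BR]^s$. On locked levels, $p_{w,1}\in r\mathbb Z\cap[0,R]$.

Fix a smooth step $\chi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[\frac34,\infty)$, with $0<\chi'\le5$ in between. Define the digit detectors and the *zone* of $w$ by
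$$D_{l,i}(a)=\chi\big(1-\operatorname{dist}(a_{k(l)}/\ell_l,\ i+H^2\mathbb Z)\big),$$
$$\mathcal Z_w=\{a\in\mathbb R^s:\ |a_k-o(w)_k|<3\max(\ell_j,h_j)\ \text{ for }k=s-1,s\}.$$
For fixed $l$, at most one detector is nonzero at any point.

**Lemma B.1 (Zones).** On $\mathcal Z_w$ we have $D_{l,i}=\mathbf 1[i=w_l]$ for all $l>j$. The zones of one cell are therefore disjoint. The zone $\mathcal Z_w$ contains every $a$ with $\|a-p_w\|_\infty\le r_j$.

*Proof.* Higher digits contribute a multiple of $H^2$ to $a_{k(l)}/\ell_l$. By (2), lower digits and the width of the zone contribute at most $2B/H^2+3/H<1/4$. The last claim follows from $r_j\le h_j$. ∎

### B.2 Variables and Blocks

Each cell $(j,i)$ has a *register* $a\in\mathbb R^s$, a *switch* $Z=h_jz$ and a *bit* $G=h_jg$. We omit cell subscripts when they are clear. Each level $j<J$ also has an *anchor* $o_j\in\mathbb R^s$, whose first $s-2$ coordinates are fixed at zero. Put $o_J=0$. The coordinates of $X$ are those of the $a,Z,G$ and the free coordinates of the $o_j$.

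With $g_{l,B+1}=0$, define the selectors and the mismatch by
$$\sigma_{l,i}=\chi\Big(1-g_{l,i}-\sum_{i'<i}(1-g_{l,i'})\Big)\quad(i\le B+1),\qquad\mu_j(a)=\sum_{l>j}\sum_{i\le B}D_{l,i}(a)(1-\sigma_{l,i}).$$
For binary bits, $\sigma_{l,i}$ indicates that $i$ is the first index with $g_{l,i}=0$. So $\sigma_{l,B+1}$ indicates that level $l$ is *complete*, meaning that all its bits equal $1$.

We use the following profiles.

- $\eta$ is the Huber function, with $\eta(0)=0$ and $\eta'(u)=\max\{-1,\min\{u,1\}\}$.
- $\phi(u)=(1-25\|u\|^2)_+^3$ in any dimension.
- On $\mathbb R^s$, $\Phi(u)=\phi(u)-\phi(u-e_1/2)$ and $\bar\Phi(u,z)=\frac12\int_{-z}^z\Phi(u+10^{-4}te_1)\,dt$.
- $S(a_1)=\sin(2\pi a_1/r)$ on $[-r/4,R+3r/4]$, and $S=-1$ elsewhere.

Put $\kappa_2=1/(100\sqrt s)$ and $\kappa_1=\kappa_2/(20BH^2)$. Choose $\kappa_0\in(0,\kappa_1)$ so that $\phi(u)\ge1-2\kappa_0$ implies $\|u\|\le\kappa_1$.

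The *targets* are $t_0=o_0$ and
$$t_{j,k}=o_{j,k}+T_{j,k}\Big(\sum_ia_{j-1,i,k}\Big).$$
Here $T_{j,k}$ is $u\mapsto\ell_{j,k}\operatorname{fold}(u/\ell_{j-1,k})$ mollified at scale $r_j/n$. It is $H^2$-Lipschitz, has second derivative $O(n/r_j)$, and differs from the unmollified function by $o(r_j)$.

**Objective.** The objective is the sum of the following terms. Sums over $w$ run over the nodes of the cell.

**(T1)** For each switch or bit $Y\in\{Z,G\}$ of level $j$, the hinge $n^2h_j\operatorname{dist}(Y,[0,h_j])$. These are the only nonsmooth terms.

**(T2)** For each cell, $\frac1{100}h_j^2\,g\,(1-2\chi(z))$.

**(T3)** For each soft cell,
$$h_j^2\Big[\big(\tfrac14+2\mu_j(a)\big)z-\sum_w\bar\Phi\big(\tfrac{a-p_w}{h_j},z\big)\Big].$$
For each locked cell, $(2\mu_j(a)-1)\,\Theta(Z)$, where $\Theta(Z)=2Z+(Z-2r)_+^2$.

**(T4)** For $1\le l\le J$ and $k\in\{s-1,s\}$, with $\Delta=o_{l-1,k}-o_{l,k}$,
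$$n^4\Big[\eta(\Delta)+\sum_{i\le B}\sigma_{l,i}\big(\eta(\Delta-i\ell_l\mathbf 1[k=k(l)])-\eta(\Delta)\big)\Big].$$

**(T5)** For each cell and each $k\le s$, the guide
$$\sigma\,\eta_{j,k}(a_k-t_{j,k})+(1-\sigma)\,\eta_{j,k}(a_k-o_{j,k}).$$
Here $\sigma=\sigma_{j-1,B+1}$, with $\sigma=1$ if $j=0$. The profile is $\eta_{j,k}(u)=n^2\eta((|u|-\kappa_2r_j)_+)$, except that $\eta_{j,1}(u)=n\,\eta(u-r/20)$ on locked levels.

**(T6)** For each locked cell, with $\theta'=2\pi(a_1-t_{j,1})/r$, the retraction
$$n^3R\,\Big[1-\chi\big(\tfrac94-|\theta'+\tfrac12|\big)\Big]\ \chi\Big(\frac58+\frac{a_2}{80BR}-\sum_i(1-g_{j-1,i})\Big).$$

**Constraints.** Every coordinate $Y$ of $X$ has the container constraints $R((4B+2)R\pm Y)\ge0$. Write $a'=(a_2,\dots,a_s)$. Every locked cell has the constraints $r^2\Psi\ge0$ and $r^2\Gamma\ge0$, where
$$\Psi(a)=-S(a_1)-\frac12+\Big(-\frac{a_2}r-5\Big)_+^2+\frac12\sum_w\chi\Big(\frac74-\frac{2\pi|a_1-p_{w,1}|}r\Big)\,\phi\Big(\frac{a'-p_w'}r\Big),$$
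$$\Gamma(a,Z)=\Pi(a)+\Big(1-\frac Zr\Big)_+^2-\frac12,\qquad\Pi(a)=\chi\Big(1+\frac{S(a_1)}{\kappa_0}\Big)\chi\Big(\frac{a_2}r+5\Big).$$
The set $\{\Psi\ge0\}$ is a comb whose lanes $\{S\le-\frac12\}$ are joined in the region $a_2<-5r$. The *dent* of $w$ is the set where its summand is positive. It lies in $\mathcal Z_w\cap\{a_2>-r\}$.

Two modifications make the blocks globally Lipschitz. In (T2) and (T3), outside $\bar\Phi$, replace $z$ and $g$ by smooth monotone truncations that are the identity on $[-1,2]$ and constant outside $[-2,3]$. Also continue the squares in $\Psi$ and $\Gamma$ linearly once $|a_2|$ or $|Z|$ exceeds $6BR$. The starting point is $X^1=-R\mathbf 1$.

**Lemma B.2 (Membership).** After adding constants and rescaling, the instance lies in $\mathcal P_s(n^{c})$ for an absolute constant $c$. The passwords enter at most two blocks per cell.

*Proof.* The function $\Phi$ has a primitive $W$ in $u_1$ supported in the unit ball, and
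$$\bar\Phi(u,z)=5000\,[W(u+10^{-4}ze_1)-W(u-10^{-4}ze_1)].$$
So the sum over $w$ in (T3) is two $s$-variate blocks, evaluated at $a\pm10^{-4}Ze_1$. These and $\Psi$ are the only blocks that depend on the passwords. After expanding $\mu_j$ and (T4), every other term depends on at most three linear forms. There are $O(n^2)$ blocks and $O(n)$ variables. Each $A_i$ has $O(1)$ nonzero entries, whose largest modulus is $1$.

All second derivatives of smooth blocks are $O(n^4)$.

- Each block of (T2) and (T3) is $h_j^2$ times a function with bounded derivatives, of variables divided by scales at least $h_j$.
- In (T4) and (T5), selectors of level $l$ multiply functions of size $O(n^4h_l^2/h_0)$, by (2).
- In (T6), the second derivatives are $O(n^4R/r^2)=O(1)$.
- The constraints have second derivatives $O(1)$.

All blocks are $O(n^4R)$-Lipschitz. Each objective block is at least $-O(n^4R^2)$ everywhere and at most $O(n^4R^2)$ at $X^1$. Since $Q\ge16$, every constraint is at least $R^2/4$ at $X^1$. Rescaling by $R$ finishes the proof. ∎

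**Remark B.3.** Divide the rescaled objective by $n^4$ and add a suitable constant to each block. All block constants become $O(1)$, and the initial block energies and the initial margin are $\Theta(1)$. This is the scaling convention of [1]. The force tolerance changes by a factor of at most $n^4$.

## Appendix C. Analysis of the Hard Instances

**Organization.** Lemma C.1 describes the locks. Lemma C.2 bounds the multipliers and turns a certificate into a force balance at one point. Lemmas C.3 and C.4 determine the bits and anchors. Proposition C.5 shows that no unfinished state is balanced. All statements hold for every choice of the leaves.

### C.1 From Certificates to Force Balance

**Lemma C.1 (Lock geometry).** Suppose $\Psi,\Gamma\ge-2/n$ in a locked cell.

1. If $\Pi=0$, then $\nabla\Pi=0$. If $\Pi>0$, then $a$ lies in the dent of some $w$, with $\|a-p_w\|_\infty\le\kappa_1r$ and $|S|\le\kappa_0$. In that case $\partial_1\Pi\ge0$ and $\nabla_{a'}\Pi=0$.
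2. If $\Psi\le2/n$, then $a_2\ge-7r$, $S\ge-\frac12-o(1)$ and $\partial_1\Psi=-S'$. If moreover $a$ lies in a dent, then $rS'\ge5$.
3. The $a$-gradient of (T3) is $O(1)$. It vanishes in every zone, and its first component is always zero.

*Proof.* (1) The first claim holds because $\Pi\ge0$. If $\Pi>0$, then $S>-\kappa_0/2$ and the square in $\Psi$ vanishes. So $\Psi\ge-2/n$ forces $a$ into a dent, with $\phi\ge1-2\kappa_0$ and $S\le2/n$. In a dent, $\theta=2\pi(a_1-p_{w,1})/r$ satisfies $|\theta|<5/4$ and $S=\sin\theta$, and the second factor of $\Pi$ is locally $1$. The claims follow.

(2) The first two bounds follow by dropping nonnegative terms from $\Psi$. In a dent, $|\Psi|\le2/n$ gives $-\frac12-o(1)\le\sin\theta\le o(1)$. Hence the factor $\chi(\frac74-|\theta|)$ is locally $1$, and $rS'=2\pi\cos\theta\ge5$. Outside the dents, the sum over $w$ has zero gradient.

(3) The function $\mu_j$ is constant in $a$ on each zone and does not depend on $a_1$. If $Z\ge r$, then $\Pi>0$, so $a$ lies in a zone. If $Z<r$, then $|\Theta|=O(h_j)$, while $\|\nabla_a\mu_j\|=O(1/h_j)$ by (2). ∎

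Give each switch and bit the *range* $[0,h_j]$, and every other coordinate the range $[-4BR,4BR]$. Let $F_0$ be the sum of (T2)–(T6). Given numbers $\lambda,\nu\ge0$ for each locked cell, put
$$\mathcal N=\nabla F_0-\sum_{\text{locked cells}}(\lambda r\nabla\Psi+\nu r\nabla\Gamma).$$
Call $X$ *balanced* if these numbers can be chosen so that the following hold.

- $\|X\|_\infty\le5BR$, and all $z,g$ lie in $[0,1]$.
- $\Psi,\Gamma\ge-2/n$. Also $\lambda=0$ unless $\Psi\le2/n$, and $\nu=0$ unless $\Gamma\le2/n$.
- A component of $\mathcal N$ is at most $1$ if its coordinate is above the lower end of its range. It is at least $-1$ if its coordinate is below the upper end.

**Lemma C.2 (Bounded multipliers).** There is an absolute constant $c_1$ with the following property. Suppose $\epsilon R\le n^{-c_1}$ and $b\le1$. If some level is locked, suppose also $bR^2\le r^2/n$. Then every $(\epsilon,b)$-FJ point has the same registers as a balanced point.

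*Proof.* Form $X$ from $Rx$ by replacing each switch and bit by the block point of its hinge. Every block point is then within $O(\epsilon R)$ of the corresponding image of $X$. The constraints are $O(R)$-Lipschitz and $R\le r^2/n^8$, so the conditions on $\|X\|_\infty$, $\Psi$ and $\Gamma$ hold. A container multiplier can be positive only on the side where its coordinate exceeds $4BR$ in modulus.

Divide the multipliers by $\alpha$, and let $\Lambda$ be the sum of the resulting constraint multipliers. Write those of $r^2\Psi$ and $r^2\Gamma$ as $\lambda/r$ and $\nu/r$. Moving all smooth gradients to $X$ gives a stationarity residual
$$\tau\le n^{c}\epsilon R(1+\Lambda).\tag{3}$$
In this proof, $c$ denotes absolute constants.

We claim that $\lambda+\nu=O(r+\tau)$ in each locked cell. By Lemma C.1(3), $\|\nabla_aF_0\|=O(n^3R/r)=O(r)$. None of the stationarity equations used below contains a container force.

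*Suppose $\nu>0$ and $\Pi\ge1/4$.* Then $\Pi\le\frac12+o(1)$ and $a$ lies in a dent. Also $-\kappa_0/2<S<-\kappa_0/4$, and $r\partial_1\Gamma$ is bounded below by a positive constant. If $\lambda>0$, then $\phi=1+2S+o(1)$ is bounded away from $0$ and $1$, so $r\|\nabla_{a'}\Psi\|$ is bounded below. Since $\nabla_{a'}\Gamma=0$, the $a'$-equations bound $\lambda$. The $a_1$-equation then bounds $\nu$.

*Suppose $\nu>0$ and $\Pi<1/4$.* Then $0.2<Z/r<0.6$. Here the hinge is flat, $|\partial_ZF_0|=O(n)$ and $r|\partial_Z\Gamma|\ge0.8$. The $Z$-equation bounds $\nu$.

It remains to bound a positive $\lambda$ once $\nu$ is bounded. If $|S|\le0.9$, use the $a_1$-equation and Lemma C.1(2). Otherwise $S>0.9$. The square in $\Psi$ then exceeds $1$, so $r|\partial_2\Psi|\ge2$, and we use the $a_2$-equation. This proves the claim.

Each container multiplier is now at most $n^c(1+\tau)$, by the equation of its coordinate. Hence $\Lambda\le n^c(1+\tau)$. With (3), this gives $\tau\le1$ when $c_1$ is large enough.

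Finally, outside $[0,h_j]$ a hinge has slope of modulus $n^2h_j$, while the corresponding derivative of $F_0$ is $O(nh_j)$. There $\nu\,\partial_Z\Gamma=0$, and any container force has the same sign as the hinge force. So $z,g\in[0,1]$. The signs of the hinge and container terms give the inequalities for $\mathcal N$. ∎

### C.2 Bits and Anchors

Fix a balanced point. Call a node $w$ of level $j$ *selected* if $\sigma_{l,w_l}=1$ for all $l>j$. Suppose the bits above level $j$ are binary. Then each cell of level $j$ has at most one selected node. By Lemma B.1, $\mu_j=0$ on its zone and $\mu_j\ge1$ on the other zones of the cell.

**Lemma C.3 (States of a cell).** Every bit $g$ is $0$ or $1$, and $g=1$ exactly when $z=1$. In that case the cell has a selected node $w$, and $\|a-p_w\|_\infty\le\kappa_1r_j$. Moreover:

1. In a soft cell with selected node $w$, the $a_k$-derivative of (T3) is zero or has the sign of $a_k-p_{w,k}$. If $\phi((a-p_w)/h_j)\ge\frac12$, then $z=1$.
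2. In a locked cell, $z=0$ if $a$ lies in an unselected zone, and $\partial_ZF_0\le-2$ if $a$ lies in the selected zone.

*Proof.* We use downward induction on $j$, so the bits above level $j$ are binary. The $z$-derivative of (T2) lies in $[-h_j^2/10,0]$ and vanishes for $z\le\frac12$.

*Soft cells.* For $z\in[0,1]$ we have $|\partial_z\bar\Phi-\Phi|\le1/100$. If $z=0$, then (T3) has zero $a$-gradient. If $z>0$, then $\mathcal N_Z\le1$. This forces $\Phi(u)\ge\frac1{10}+2\mu_j$ for some $w$, where $u=(a-p_w)/h_j$. Hence $w$ is selected and $\nabla_a\mu_j=0$.

On $\{\Phi\ge\frac1{10}\}$, and for $z\in(0,1]$, $\partial_k\bar\Phi$ has exactly the sign of $-u_k$. For $k\ge2$ this is clear. For $k=1$, it is a positive multiple of $\phi(u+10^{-4}ze_1)-\phi(u-10^{-4}ze_1)$. If $w$ is selected and $\phi(u)\ge\frac12$, then $\mathcal N_Z\le-h_j/5$, so $z=1$. This proves (1).

The other terms exert a force $O(n^2)$ on $a$, plus $O(n^3R/r)$ if level $j+1$ is locked. Both are $o(h_j)$. If $z\ge\frac12$, balance therefore gives $\nabla_u\bar\Phi=o(1)$. By compactness $u=o(1)$, and so $z=1$.

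*Locked cells.* We have $\Theta'\ge2$, and $\Theta'\ge2+h_j/2$ for $z\ge\frac12$. Thus $\partial_ZF_0\le-2$ in the selected zone and $\partial_ZF_0\ge2$ in the others. Since $\partial_Z\Gamma\le0$, the latter gives $\mathcal N_Z\ge2$, so $z=0$. This proves (2).

If $z\ge\frac12$, then $Z\ge4r$, so $\Pi>0$ and $\partial_Z\Gamma=0$. By Lemma C.1(1), $a$ is within $\kappa_1r$ of some $p_w$. By (2), $w$ is selected and $z=1$.

*Bits.* In both cases $z<\frac12$ or $z=1$. The $g$-derivative of (T2) is correspondingly $h_j^2/100$ or $-h_j^2/100$. In a cell of level $j'<j$, the mismatch has coefficient at most $4h_{j'}^2$ and $g$-derivative at most $5$ in modulus. All these cells together contribute at most
$$20B\sum_{j'<j}h_{j'}^2\le40Bh_j^2/H^2<h_j^2/400.$$
By (1) and (2) of Appendix B, the terms (T4)–(T6) contribute $o(h_j^2)$. Balance gives $g=\chi(z)$. ∎

Let $w_l$ be the first index with $g_{l,w_l}=0$, and put $w_l=0$ if level $l$ is complete. Put $o_j^*=\sum_{l>j}w_l\ell_le_{k(l)}$.

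**Lemma C.4 (Anchors).** $\|o_j-o_j^*\|_\infty\le4J$ for every $j$.

*Proof.* With binary bits, (T4) equals $n^4\sum\eta(e_{l,k})$, where the $2J$ residuals are $e_{l,k}=(o-o^*)_{l-1,k}-(o-o^*)_{l,k}$. The guides exert a force of at most $Bn^2$ on each anchor coordinate. Since $o^*$ lies within range, we may pair the balance inequalities with $o-o^*$. This gives
$$n^4\sum\eta'(e_{l,k})e_{l,k}\le(Bn^2+1)\|o-o^*\|_1\le(Bn^2+1)J\sum|e_{l,k}|\le\tfrac12n^4\sum|e_{l,k}|.$$
Since $\eta'(e)e\ge|e|-1$, we obtain $\sum|e_{l,k}|\le4J$. ∎

### C.3 No Unfinished State Is Balanced

**Proposition C.5.** At a balanced point, level $J$ is complete. Hence every top register is within $r_J$ of its password.

*Proof.* Suppose not. Let $j$ be the lowest level such that levels $j,\dots,J$ are all incomplete, and put $w=(w_J,\dots,w_j)$ and $p=p_w$. Consider the cell $(j,w_j)$. Its selected node is $w$ and its bit is $0$. We will show that $z=1$, contradicting Lemma C.3.

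Since level $j$ is incomplete, the terms of level $j+1$ exert no force on the register $a$. If $j\ge1$, then level $j-1$ is complete, and its registers are within $\kappa_1r_{j-1}$ of the points $p_{wi}$. Each $o(wi)_k$ is an even multiple of $\ell_{j-1,k}$. Since $r_{j-1}\le8r_j$, Lemma C.4 gives
$$\|t_j-p\|_\infty\le8BH^2\kappa_1r_j+o(r_j)\le\kappa_2r_j/2.$$
For $j=0$ the same bound follows from $\ell_{0,k}=h_0/H$.

Except for $k=1$ on a locked level, the guide therefore has the following property.

**(G)** Its $a_k$-derivative is zero or has the sign of $a_k-p_k$. It has modulus $n^2$ if $|a_k-p_k|>2\kappa_2r_j$.

*Soft cell.* By (G) and Lemma C.3(1), balance forces $\|a-p\|_\infty\le2\kappa_2h_j$. Then $\phi((a-p)/h_j)\ge\frac12$, so $z=1$.

*Locked cell.* First, $\nu\nabla_a\Gamma=0$ unless $a$ lies in the dent of $w$ and $|S|\le\kappa_0$. Indeed, by Lemma C.1(1) the only other possibility is an unselected dent. There $z=0$, so $\Gamma\ge\frac12$ and $\nu=0$.

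Put $\theta=2\pi(a_1-p_1)/r$, so that $|\theta-\theta'|\le0.02$. The guide's $a_1$-derivative is $-n$ for $\theta\le\frac14$ and $n$ for $\theta\ge\frac12$. By Lemma C.1(2), $\Psi$ contributes $\lambda rS'$ to $\mathcal N_1$. The bracket in (T6) is $0$ for $\theta'\in[-2,1]$, is $1$ outside $(-\frac94,\frac54)$, and is monotone on each remaining interval. There are three cases.

*Case 1: $\theta\in[-3,-\frac\pi2]$ or $\theta\in[\frac12,\frac\pi2]$.* Here $\nu\nabla_a\Gamma=0$. The guide, the retraction and $\Psi$ all contribute to $\mathcal N_1$ with the same weak sign. So $|\mathcal N_1|\ge n$, contradicting balance.

*Case 2: $\theta\notin[-3,\frac\pi2]$.* Again $\nu\nabla_a\Gamma=0$, and the bracket is locally $1$. Only $\Psi$ can oppose the guide in coordinate $1$, so $\lambda>0$. Then $a_2\ge-7r$, and balance requires $\mathcal N_2\le1$.

The retraction contributes at least a positive constant times $n^3$ to $\mathcal N_2$, because the argument of its second factor lies in $[\frac9{16},\frac{11}{16}]$. The other objective terms contribute $O(n^2)$. Outside the dents, $-\lambda r\partial_2\Psi\ge0$. Inside a dent, $rS'\ge5$, so the $a_1$-equation gives $\lambda=O(n)$. Either way $\mathcal N_2>1$, a contradiction.

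*Case 3: $\theta\in(-\frac\pi2,\frac12)$.* The retraction vanishes locally. Let $k\ge2$. In the dent of $w$, the term $-\lambda r\partial_k\Psi$ is zero or has the sign of $a_k-p_k$. Elsewhere it is $O(n)$. Indeed, there $\nu\nabla_a\Gamma=0$, and $\lambda>0$ implies $\sin\theta\ge-\frac12-o(1)$, so $rS'\ge5$ and the $a_1$-equation gives $\lambda=O(n)$.

Since $\nabla_{a'}\Gamma=0$, property (G) and Lemma C.1(3) now give $\|a'-p'\|_\infty\le2\kappa_2r$. Hence $a\in\mathcal Z_w$, the square in $\Psi$ vanishes, and $\phi=\phi((a'-p')/r)\ge\frac12$.

The bound $\Psi\ge-2/n$ gives $\theta\le o(1)$, so the guide contributes $-n$ to $\mathcal N_1$. The contribution of $\Gamma$ is nonpositive. Therefore $\lambda\ge(n-1)/(2\pi)$, and $\Psi=o(1)$. It follows that $|\theta|<1$ and
$$S=\tfrac12(\phi-1)+o(1).$$
For $k\ge2$, $\mathcal N_k$ is the sum of the guide derivative and $-\frac\lambda2\partial_k\phi$, which have the same weak sign. Thus $\nabla\phi=O(1/n)$. Since $\phi\ge\frac12$, this gives $\phi=1-o(1)$ and $S=o(1)$. Then $\Pi=1$ and $\Gamma\ge\frac12$, so $\nu=0$. Lemma C.3(2) gives $\mathcal N_Z\le-2$, and hence $z=1$. ∎

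## Appendix D. Query Bound and Proofs of the Main Results

**Lemma D.1 (One leaf hides all its ancestors).** Let $v$ be a leaf, and let $w$ be its ancestor of level $j$, possibly $v$ itself. Condition on all other leaves. For every fixed $a\in\mathbb R^s$,
$$\Pr(\|a-p_w\|_\infty\le r_j)\le UB^{-j},\qquad U=n^{O(1)}2^{sJ}.$$

*Proof.* On $[0,1]$, a map $u\mapsto\operatorname{fold}(u+c)$ consists of at most two isometries. So the preimage of an interval under $\xi_{v,k}\mapsto\xi_{w,k}$ is a union of at most $2^j$ intervals of no greater length. By independence of the coordinates, the probability is at most $2^{sj}$ times
$$q=\Big(\frac{2r_j}{\ell_{j,1}}+\frac1Q\Big)\prod_{k\ge2}\frac{2r_j}{\ell_{j,k}}.$$
Write $\gtrsim$ for inequality up to a factor $n^{O(1)}$. Since $h_j^2\ge B^j$, it suffices to show $1/q\gtrsim h_j^2$.

On a locked level, $h_j^2\ge R$, so
$$1/q\gtrsim Q^{s-2}(Qh_j/h_J)^2\ge h_j^2.$$
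On a soft level, $R/h_j\ge Q/8$, so
$$1/q\gtrsim\min\{h_j,Q\}^{s-2}\min\{h_j,R/h_J\}^2.$$
If $h_j\le R/h_J$, we are done. Otherwise there are three cases.

- If $h_j\ge Q$, the right side equals $Q^sr^2/h_J^2\ge r^2\ge h_j^2/64$.
- If $h_j<Q$ and $s\ge4$, it is at least $h_j^2$, because $R\ge h_J$.
- If $h_j<Q$ and $s=3$, then (1) gives $R\ge Q^2$ and $h_J^2\le Q^3$. So it is at least $h_jQ\ge h_j^2$. ∎

**Lemma D.2 (Queries).** Under the hypotheses of Lemma C.2, a method that succeeds with probability at least $1/2$ in $K$ sweeps satisfies
$$2B(J+1)K+B\ge B^{J+1}/(16U).$$

*Proof.* By averaging, we may fix the random seed and let only the leaves be random. List the queries to password-dependent blocks, and append the $B$ top registers of the output as further queries. The list has length at most $K'=2B(J+1)K+B$.

Charge each query to the node $w$ of its cell whose zone contains it, if there is one. Call it a *hit* if it is within $r_j$ of $p_w$ in the maximum norm. The answer to a hit depends only on $p_w$. Any other answer is the one given when the cell has no wells or dents.

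Fix a leaf $v$. Give weight $B^{-j}$ to each query charged to the level-$j$ ancestor of $v$, for $0\le j\le J$, and let $W_v$ be the total weight. A node of level $j$ has $B^j$ leaves, so $\sum_vW_v\le K'$.

Condition on the other leaves. This fixes the password of every node that is not an ancestor of $v$. Simulate the method with the wells and dents of those ancestors erased. The simulated list is deterministic, and it agrees with the real list up to and including the first hit of an ancestor.

If an ancestor is hit and $W_v\le t$, that first hit lies in the longest prefix of the simulated list with weight at most $t$. By Lemma D.1, this has probability at most $Ut$. By Lemma C.2 and Proposition C.5, success implies that the top ancestor of $v$ is hit. So $\frac12\le Ut+\mathbb E W_v/t$. Average over the $B^{J+1}$ leaves and take $t=1/(4U)$. ∎

**Proof of Theorem 4.1.** Part (a) follows from Proposition A.3(1) and (2), using $b\ge\epsilon$.

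For (b), choose $H$ so large that $(14+s)/\log_2H\le\delta/2$. Put
$$n=\lceil\log_2(1/\epsilon)\rceil,\qquad b'=\min\{b,\epsilon^{4/(s+2)}\}\ge\epsilon.$$
Then $\mathcal T_s(\epsilon,b)\le2\min\{\epsilon^{-2},b'^{-s/2}\}$.

Let $R$ be the largest power of two at most $n^{-c_1}/\epsilon$. Let $r$ be the smallest power of two at least $n^{c_1+5}R\sqrt{b'}$. Choose $h_0$ as in (1), and let $J$ be maximal with $h_J\le\min\{R,Q^{s/2}\}$. For small $\epsilon$, uniformly in $b$, all of (1) holds.

If $b'=b$, then $bR^2\le r^2/n$. If $b'<b$, then
$$h_J\le b'^{-s/4}=\epsilon^{-s/(s+2)}\le r,$$
so no level is locked. In both cases Lemma D.2 applies.

Maximality of $J$ gives $H^{2J}\ge n^{-O(1)}\mathcal T_s(\epsilon,b)$. Since $H^J\le1/\epsilon$,
$$B^J2^{-sJ}=H^{2J}2^{-(14+s)J}\ge n^{-O(1)}\epsilon^{\delta/2}\,\mathcal T_s(\epsilon,b).$$
We may assume $\delta<1$, so the right side grows as a power of $1/\epsilon$. Lemma D.2 then gives $K\ge\epsilon^\delta\mathcal T_s(\epsilon,b)$ for small $\epsilon$. Lemma B.2 gives the bound on $P$. ∎

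**Proof of Corollary 4.2.** Proposition A.3(1) and (2) attain the stated pairs. Suppose a pair $(\varrho,\beta)$ outside the stated set were attainable. Choose $\varrho'<\varrho$ and $0<\beta'<\beta$ with $\beta'\le\varrho'$, still outside the set. For $\epsilon=K^{-\varrho'}$ and $b=K^{-\beta'}$, we have $\mathcal T_s(\epsilon,b)\ge K^{1+\delta'}$ for some $\delta'>0$. With $P$ polylogarithmic and $K$ large, the method would find an $(\epsilon,b)$-FJ point in $O(K)$ sweeps. This contradicts Theorem 4.1(b) with $\delta<\delta'/\varrho'$. ∎

**Proof of Corollary 4.3.** Proposition A.3(3) gives the b-FJ upper bound. Consider an $\epsilon$-b-FJ point with $\epsilon\le\min\{\delta_{\rm cq},\gamma_{\rm cq}/2\}$. Pairing its stationarity residual with the CQ direction, as in [1], gives
$$\gamma_{\rm cq}(1-\alpha)\le\alpha P^{O(1)}+\epsilon.$$
So $\alpha\ge P^{-O(1)}$, and division by $\alpha$ gives the KKT upper bound.

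For the lower bounds, use the instances built for $b=1$. They have only container constraints. These satisfy the CQ with $\delta_{\rm cq}=1/2$ and $\gamma_{\rm cq}=(\dim x)^{-1/2}$, using a direction that points inward in every coordinate.

An $\epsilon$-b-FJ point is an $(\epsilon,1)$-FJ point. In an $\epsilon$-KKT point, each multiplier with $f_i(y_i)>1$ is at most $\epsilon$. Deleting these multipliers and normalizing gives a $(P^{O(1)}\epsilon,1)$-FJ point. Since $P$ is polylogarithmic, Theorem 4.1(b) with a smaller $\delta$ applies to both certificates. ∎
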